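# Switching between two- and three-dimensional subspaces can stall a conjugate gradient method on convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method TSCG_Conic of Wang, Pei, Wei and Yao uses an angle test to choose between a two-dimensional and a three-dimensional subspace direction. We study this choice, with exact line search and no restart, on convex quadratics whose spectrum consists of a fixed cluster and one large eigenvalue $\kappa$. Either direction used alone, with a constant scaling parameter, reaches any fixed relative accuracy in a number of iterations bounded independently of $\kappa$. For every threshold in the angle test, the switching iteration can need $\Omega(\kappa)$ iterations. For the published threshold and scaling range, the sharp order is $\kappa\log(1/\varepsilon)$ for large $\kappa$ and small $\varepsilon$. It occurs on an $n$-dimensional quadratic with four distinct eigenvalues, from all but an $O(1/n)$ fraction of the points of a sublevel set. The lower bound holds for the full algorithm during its first $4n$ iterations, provided that its safeguards admit the spectrum and its stepsizes are exact.

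**Mathematics Subject Classification.** 90C30, 90C20, 65K05.

**Keywords.** Subspace minimization, conjugate gradient method, lower bound, outlying eigenvalue.

## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n} f(x)=f^*+\tfrac12x^TAx,\tag{1.1}$$
where $A$ is symmetric positive definite, and iterations $x_{k+1}=x_k+\alpha_kd_k$. We write $g_k=Ax_k$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and
$$e_k=2(f(x_k)-f^*),\qquad T(\varepsilon)=\min\{k:e_k\le\varepsilon e_0\}.$$

The conjugate gradient (CG) method of Hestenes and Stiefel [7] solves (1.1) in at most as many steps as $A$ has distinct eigenvalues. One large eigenvalue adds just one step to its standard error bound [2].

Yuan and Stoer [15] chose $d_{k+1}$ by minimizing a model over $\operatorname{Span}\{g_{k+1},s_k\}$. Dai and Kou [4] supplied the unknown curvature by a Barzilai–Borwein estimate, and Andrei [1] added $y_k$ to the subspace. Wang, Pei, Wei and Yao [14] combined these ideas with a conic model in TSCG_Conic, which selects the dimension of the subspace at each iteration. They proved sufficient descent and $\|g_k\|\to0$, and their experiments suggested a benefit from the third dimension.

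Several negative results are known for related methods. Crowder and Wolfe [3] and Powell [12] showed that CG with a nonstandard first direction may converge only linearly. Kolda, O'Leary and Nazareth [9] showed that limited-memory Broyden methods other than BFGS lose quadratic termination. Knyazev and Lashuk [8] reduced CG to the steepest descent rate by choosing a new preconditioner adversarially at each step.

For smooth strongly convex functions, Das Gupta *et al.* [5] found slow examples for nonlinear CG. Kuruzov, Dorofeev and Gasnikov [10] proved $\Omega(\kappa\log(1/\varepsilon))$ bounds for a class of exact subspace methods. These examples are necessarily nonquadratic when the method reduces to CG on quadratics.

We ask whether the convergence theorem of [14] can be improved to a CG-type rate, at least on quadratics. The answer is negative, and the choice between the two subspaces is enough to cause the failure. For exact line search without restart, and spectra in $[1,\Lambda]\cup\{\kappa\}$, we prove the following.

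- With either direction alone and a constant scaling parameter, $T(\varepsilon)$ is bounded independently of $\kappa$, $n$ and $x_0$ (Theorem 4.7).
- For every switching threshold there is a cluster of three eigenvalues such that $T(\varepsilon)\ge c\kappa$ from most starting points, when $\kappa,n$ are large and $\varepsilon$ is small. For the threshold and scaling range of [14], $T(\varepsilon)$ has exact order $\kappa\log(1/\varepsilon)$ (Theorem 5.1). CG solves these problems in four steps.

Informally, the component of the gradient along the outlier is alternately large and small. The angle test therefore alternates between the two directions. Each pair of steps then acts on the cluster as a Fletcher–Reeves step whose parameter is too large by a factor bounded away from one. The tendency of that method to keep taking short steps was observed by Powell [13], and the danger of enlarging its parameter by Gilbert and Nocedal [6]. We show that the angle test produces this enlargement by itself, and that the resulting stall persists.

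Section 2 derives the iteration, and Section 3 relates it to the full algorithm. Section 4 proves the lower and upper bounds. Section 5 gives the examples.

## 2. The search direction on a quadratic

Throughout, $d_0=-g_0$, the stepsizes are exact, and the iteration ends if the gradient vanishes. Put
$$\Delta_k=s_k^Ty_k,\qquad p_k=\frac{s_k}{\Delta_k},\qquad t_k=g_{k+1}^Ty_k,\qquad \chi_k=\frac{t_k^2}{\|g_{k+1}\|^2\|y_k\|^2}.$$
Exactness gives
$$g_k^Tp_k=-1,\quad g_{k+1}^Tp_k=0,\quad y_k=\Delta_kAp_k,\quad \Delta_k=\frac1{p_k^TAp_k}=y_k^TA^{-1}y_k=e_k-e_{k+1}.\tag{2.1}$$
In particular $g_{k+1}$ is not parallel to $y_k$, so $\chi_k<1$.

### 2.1. The two directions

Drop the indices, with $g=g_{k+1}$. Let $\lambda=\zeta\|y\|^2/\Delta$, where $\zeta=\zeta_k>1$ is the scaling parameter of [14].

**Situation 1: three dimensions.** The coefficients of $d_{k+1}$ with respect to $(g,s,y)$ form the solution $u$ of [14, (2.32)]:
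$$\begin{pmatrix}\lambda\|g\|^2&t&\lambda t\\ t&\Delta&\|y\|^2\\ \lambda t&\|y\|^2&\lambda\|y\|^2\end{pmatrix}u=-\begin{pmatrix}\|g\|^2\\0\\t\end{pmatrix}.$$
The determinant is a positive multiple of $1-\chi$. With $\phi=\zeta/(\zeta-1)$, substitution verifies that
$$u=\lambda^{-1}\big(-1,\ \phi t/\Delta,\ -(\phi-1)t/\|y\|^2\big)^T.$$
This is a scaled memoryless symmetric rank-one direction, of the kind studied in [11].

**Situation 2: two dimensions.** Formula [14, (2.39)] gives
$$d_{k+1}=\frac{\Delta}{\|y\|^2(\zeta-\chi)}(-g+tp).$$

Set $\phi_k=\zeta_k/(\zeta_k-1)$ in Situation 1 and $\phi_k=1$ in Situation 2. Since $p_{k+1}=d_{k+1}/(-g_{k+1}^Td_{k+1})$, both situations give
$$p_{k+1}=m_kp_k-\frac{w_k}{D_k},\qquad w_k=g_{k+1}+(\phi_k-1)\frac{t_k}{\|y_k\|^2}y_k,\tag{2.2}$$
where
$$D_k=g_{k+1}^Tw_k=\|g_{k+1}\|^2\big(1+(\phi_k-1)\chi_k\big),\qquad m_k=\frac{\phi_kt_k}{D_k}.$$

Fix $\vartheta\in(0,1)$ and $1<\phi_-\le\phi_+<\infty$. The **switching iteration** uses Situation 1 if $\chi_k\le1-\vartheta$, which is the test [14, (2.36)], and Situation 2 otherwise. We allow any sequence $\zeta_k$, constant or adaptive, with $\zeta_k/(\zeta_k-1)\in[\phi_-,\phi_+]$. The values in [14] are
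$$\vartheta=0.9,\qquad \zeta_k\in[1.2,1.75],\qquad[\phi_-,\phi_+]=[7/3,6].\tag{2.3}$$

### 2.2. Basic identities

**Lemma 2.1.** *Let the spectrum of $A$ lie in $[\mu,L]$. For any sequence of the two directions, the following hold.*

*(i) $p_k^TAp_{k+1}=0$ and $w_k^Tg_{k+2}=0$. In particular, $\phi_k=1$ implies $g_{k+1}^Tg_{k+2}=0$.*

*(ii) $\max\{\|g_k\|,\|g_{k+1}\|\}\le(1+\phi_+)\|y_k\|$.*

*(iii) $D_k/(\phi_+L)\le\Delta_{k+1}\le D_k/\mu$, and $e_{k+1}\le(1-\mu/(\phi_+L))e_k$.*

*(iv) If $g_k^Tg_{k+1}=0$, then*
$$\chi_k=\frac{\|g_{k+1}\|^2}{\|g_k\|^2+\|g_{k+1}\|^2},\qquad m_k=\frac{\phi_k}{1+(\phi_k-1)\chi_k},$$
$$p_{k+1}=p_k-\frac{g_{k+1}}{\|g_{k+1}\|^2}+(m_k-1)\Big(p_k+\frac{g_k}{\|g_k\|^2}\Big).\tag{2.4}$$

*Proof.* Since $y_k^Tp_k=1$ and $y_k^Tw_k=\phi_kt_k$, we have $y_k^Tp_{k+1}=0$. Thus $g_{k+2}$ is orthogonal to both $p_k$ and $p_{k+1}$, which proves (i).

Put $w_{-1}=g_0$ and $D_{-1}=\|g_0\|^2$. For $k\ge-1$,
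$$D_k\ge\|g_{k+1}\|^2\ge\mu e_{k+1},\qquad\|w_k\|^2\le\phi_+D_k,\qquad w_k^Ty_{k+1}=-D_k.$$
Hence $\|y_{k+1}\|^2\ge\|g_{k+1}\|^2/\phi_+$, which gives (ii). Conjugacy and (2.2) give $1/\Delta_{k+1}\le w_k^TAw_k/D_k^2\le\phi_+L/D_k$. Together with $\Delta_{k+1}\le e_{k+1}$, this proves (iii). For (iv), substitute $t_k=\|g_{k+1}\|^2$ in (2.2). □

Define
$$I_k=e_k\|p_k\|^2+x_k^Tp_k=e_{k+1}\|p_k\|^2+x_{k+1}^Tp_k.$$
For ordinary CG this quantity vanishes, which is a form of an error identity in [7].

**Lemma 2.2.** *Consider any exact line search iteration on (1.1), normalized as in (2.1). If $p_0=-g_0/\|g_0\|^2$, then $I_0=0$. If $p_{k+1}=\psi p_k-g_{k+1}/\|g_{k+1}\|^2$, then*
$$I_{k+1}=\psi I_k+\psi(\psi-1)e_{k+1}\|p_k\|^2.$$

*Proof.* Expand, using $x_j^Tg_j=e_j$ and $g_{k+1}^Tp_k=0$. □

## 3. The stepsize and algorithm

In this section $\vartheta_i,\delta,\varepsilon_2,\lambda_{\min},\lambda_{\max}$ and $\alpha_0^0$ are the inputs of Algorithm 1 in [14], and $\vartheta=\vartheta_3$. As usual, the line search accepts its first trial step if that step is admissible.

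**Proposition 3.1.** *Let the spectrum of $A$ lie in $[\mu,L]$, put $\kappa=L/\mu$, and suppose that*
$$\vartheta_1\le\mu,\qquad L\le\vartheta_2,\qquad49\vartheta_4L^2\le1.\tag{3.1}$$
*With exact stepsizes, TSCG_Conic coincides with the switching iteration for its first $4n$ iterations, or until it stops.*

*Its own stepsize rule returns these exact stepsizes if $\alpha_0^0$ is exact, $\delta\le1/2$, $[1/(30\kappa),2\kappa]\subset[\lambda_{\min},\lambda_{\max}]$, and $f^*\ge480\kappa^2e_0/\varepsilon_2$.*

*Proof.* On a quadratic, the model indicator of [14] is zero, so the quadratic model is always chosen. The restart indicator is one, so IterQuad equals IterRestart until the scheduled restart after $4n$ nongradient directions.

The curvature test [14, (2.35)] follows from (3.1). So does [14, (2.37)], because $\|g_{k+1}\|\le7\|y_k\|\le7L\|s_k\|$. The angle test alone therefore selects the direction.

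By Section 2.1 and the range of $\zeta_k$ in (2.3), $-g_{k+1}^Td_{k+1}/D_k\in[1/(2L),5/\mu]$. Lemma 2.1(iii) then places the exact stepsize $\alpha$ in $[1/(30\kappa),2\kappa]$. A unit trial step changes $f$ by $\Delta_{k+1}(1/(2\alpha^2)-1/\alpha)$, which has modulus at most $480\kappa^2e_0$. Thus the test [14, (3.1)] passes, and quadratic interpolation returns $\alpha$. This step satisfies both line search conditions when $\delta\le1/2$. □

## 4. Theoretical results

The recursion is invariant under positive scaling of $A$ and of $x_0$. We use the following normalization.

**Assumption 4.1.** The spectrum of $A$ lies in $[1,\Lambda]\cup\{\kappa\}$, where $\kappa>\Lambda>1$ is an eigenvalue.

All iterates lie in the Krylov space of $x_0$. We may therefore take $A=\operatorname{diag}(B,\kappa)$, where the spectrum of $B$ lies in $[1,\Lambda]$. Write $\|b\|_B^2=b^TBb$ and
$$g_k=(a_k,h_k),\qquad p_k=(b_k,q_k),\qquad y_k=(z_k,Y_k),\qquad\rho_k=|h_k|/\|a_k\|.$$
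Let $\bar a_1,\bar a_2$ be the next two gradients of CG applied to $B$ with initial gradient $a_0$.

**Assumption 4.2.** We have $a_0\ne0$ and $h_0\neq0$. For a fixed $\eta>0$, one of the following holds:

(a) $\rho_0<1$ and $\|\bar a_1\|\ge\eta\|a_0\|$;

(b) $\rho_0>1$, $\|\bar a_2\|\ge\eta\|a_0\|$, and $\big(\frac{\Lambda-1}{\Lambda+1}\big)^2<1-\vartheta$.

The lower bound will be expressed through
$$r=\min\{\rho_0,1/\rho_0\},\qquad H=\min\{1/r,\kappa r\}\le\sqrt\kappa .$$
For its stronger form we also need
$$\phi_+(1-\vartheta)<\vartheta,\tag{4.1}$$
which holds for the values (2.3).

Unless stated otherwise, positive constants $c,C$ and those implicit in $O$ and $\asymp$ depend only on $\Lambda,\phi_\pm,\vartheta$. They never depend on $\kappa$ or $n$. Here $X\asymp Y$ means $cY\le X\le CY$.

### 4.1. Properties of oscillating iterates

Call an index $k$ **oscillating** if $a_k,a_{k+1}\ne0$ and
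$$h_kh_{k+1}<0,\qquad 1/(2\phi_+)\le\rho_k\rho_{k+1}\le2.$$
Define
$$N_k=\|a_{k+1}\|\|b_k\|,\qquad S_k=\rho_k+\rho_{k+1},\qquad M_k=|Y_k|\|b_k\|_B,\qquad\sigma_k=\frac{\sqrt\kappa|q_k|}{\|b_k\|_B}.$$
A large $N_k$ forces a small relative decrease of $e_k$. We will show that $M_k\asymp N_kS_k$ is nearly conserved, while switching drives $S_k$ down to a constant.

By (2.1) and conjugacy,
$$\Delta_k=\frac1{\|b_k\|_B^2(1+\sigma_k^2)},\qquad M_k=\frac{\sqrt\kappa}{\sigma_k+\sigma_k^{-1}},\qquad\kappa q_kq_{k+1}=-b_k^TBb_{k+1}.\tag{4.2}$$
Thus $\sigma_k\sigma_{k+1}$ is the absolute cosine of the $B$-angle between $b_k$ and $b_{k+1}$. Also,
$$\|z_k\|\le\Lambda/\|b_k\|,\qquad Y_k^2\le\kappa\Delta_k,\qquad0\le q_kY_k\le1.\tag{4.3}$$

**Lemma 4.3.** *Under Assumption 4.1 there is $N_*$ with the following property, whichever direction is used. Let $k$ be oscillating with $N=N_k\ge N_*$, and write $X\approx Y$ for $X=Y(1+O(1/N))$. Then:*

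*(i) $k+1$ is oscillating, $\phi_k\rho_{k+1}\rho_{k+2}\approx1$, and $\chi_k\approx\rho_{k+1}^2/(1+\rho_{k+1}^2)$;*

*(ii) $\|b_{k+1}\|S_{k+1}\approx\|b_k\|S_k$, $N_{k+1}\asymp N$, and $\|z_{k+1}\|=O(\|a_{k+1}\|/N)$;*

*(iii) $M_k\asymp NS_k$ and $M_{k+1}=M_k(1+O(N^{-2}))$;*

*(iv) $e_k/e_{k+1}\le1+\Lambda N^{-2}$ and $I_k\approx e_{k+1}\|b_k\|^2\asymp N^2$.*

*Proof.* Scale so that $\|a_{k+1}\|=1$ and $\|b_k\|=N$. Put $\rho=\rho_{k+1}$ and $\phi=\phi_k$. By (4.3), $z_k=O(1/N)$. Since $k$ is oscillating,
$$\|y_k\|\approx|Y_k|\approx S_k\ge c,\qquad t_k\approx h_{k+1}Y_k\approx\rho S_k\asymp1+\rho^2.$$
This gives the estimate of $\chi_k$, and also $t_k/\|y_k\|^2\approx h_{k+1}/Y_k\in(0,1)$. Hence
$$w_k=\big(a_{k+1}+O(1/N),\ \phi h_{k+1}(1+O(1/N))\big),$$
$$D_k\approx1+\phi\rho^2,\qquad m_k\approx\frac{\phi\rho S_k}{1+\phi\rho^2}\asymp1.$$

It follows that $b_{k+1}=m_kb_k+O(1)$, and so $z_{k+1}=O(1/N)$. Now $w_k^Tg_{k+2}=0$ gives $\phi h_{k+1}h_{k+2}\approx-1$. Therefore $S_{k+1}\approx\rho+1/(\phi\rho)$ and $m_k\approx S_k/S_{k+1}$. This proves (i) and (ii).

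The $B$-angle between $b_k$ and $b_{k+1}$ is $O(1/N)$, so $\sigma_k\sigma_{k+1}=1+O(N^{-2})$. Part (iii) follows from (4.2) and $|Y_k|\approx S_k$.

Finally, $h_{k+1}^2/\kappa\le Y_k^2/\kappa\le\Delta_k\le N^{-2}$, so $1/\Lambda\le e_{k+1}\le2$. Moreover $q_k=O(1)$ by (4.3), and $\|x_{k+1}\|\le\sqrt2$. Thus $I_k=e_{k+1}N^2+O(N)$, which proves (iv). □

### 4.2. The lower bound

We first show that a stall persists, and then that the iteration enters one.

**Lemma 4.4.** *Under Assumption 4.1 there is $N_{**}$ with the following property. If the switching iteration has an oscillating index $K$ with $N_K\ge N_{**}$, and $M=M_K$, then*
$$e_k\ge e_K/2\qquad(k\le K+cM^2).$$
*If (4.1) holds, then also $e_k\ge\frac12e_K\exp(-Ck/M^2)$ for all $k$.*

*Proof.* We enlarge $N_*$ when necessary, and choose $N_{**}$ last.

*Step 1: large oscillations shrink.* Put $R_k=\max\{\rho_{k+1},1/\rho_{k+1}\}$. At an oscillating index, $R_k\asymp S_k$. If $k+1$ is oscillating, then $R_{k+1}\le2\phi_+R_k$.

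Let $k$ be oscillating with $N_k,N_{k+1}\ge N_*$. By Lemma 4.3(i),
$$\rho_{k+3}/\rho_{k+1}\approx\phi_k/\phi_{k+1}.$$
Suppose that $R_k$ exceeds a sufficiently large constant. Then one of $\rho_{k+1},\rho_{k+2}$ is so small that the corresponding angle test passes, and the other is so large that it fails. In either order, $R_{k+2}\approx R_k/\phi$ for some $\phi\in[\phi_-,\phi_+]$.

With $\theta=\phi_-^{-1/4}<1$, we conclude that, for any size of $R_k$,
$$R_{k+2}\le\max\{\theta^2R_k,C\}.\tag{4.4}$$

*Step 2: the first $cM^2$ iterations.* Suppose inductively that $N_j\ge N_*$ and $M_j\ge M/2$ for $K\le j\le k$. These indices are oscillating, and (4.4) gives $S_j\le C(1+\theta^{j-K}S_K)$. By Lemma 4.3(iii),
$$\frac1{N_j}\le C\Big(\frac1M+\frac{\theta^{j-K}}{N_K}\Big),\qquad\sum_{j=K}^k\frac1{N_j^2}\le C\Big(\frac{k-K+1}{M^2}+\frac1{N_{**}^2}\Big).\tag{4.5}$$
Since $M\ge cN_K$, the first inequality and Lemma 4.3(ii) give $N_{k+1}\ge cN_{**}\ge N_*$.

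Choose $c_1$ small and $N_{**}$ large. While $k-K+1\le c_1M^2$, the sum in (4.5) is small enough for Lemma 4.3(iii) and (iv) to give $M_{k+1}\ge M/2$ and $e_{k+1}\ge e_K/2$. This closes the induction and proves the first assertion.

*Step 3: all later iterations.* Assume (4.1) and put $\beta=(1-\vartheta)/\vartheta$, so that $\phi_+\beta<1$. Let $k$ be oscillating with $N_k$ large. If $\phi_k>1$, the angle test and Lemma 4.3(i) give
$$\rho_{k+1}^2\le\beta+O(1/N_k),\qquad\rho_{k+2}^2\ge\frac1{\phi_+^2\beta}-O(1/N_k).\tag{4.6}$$
Since $1/(\phi_+^2\beta)>\beta$, the next test fails, and $\phi_{k+1}=1$.

Call an oscillating index $k$ *regular* if $\phi_{k-1}=1$. For a regular index with $N_k$ large, we have $g_k^Tg_{k+1}=0$ and hence $\rho_k\rho_{k+1}\approx1$. There are two cases.

Case I: $\phi_k=1$. Then $k+1$ is regular, and $I_{k+1}=I_k$ by (2.4) and Lemma 2.2.

Case II: $\phi_k=\phi>1$. Then $k+2$ is regular. With $\rho=\rho_{k+1}$, Lemma 4.3 gives
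$$\frac{\|b_{k+2}\|}{\|b_k\|}\approx\frac{S_k}{S_{k+2}}\approx\frac{\rho+1/\rho}{\phi\rho+1/(\phi\rho)}=1+\frac{(\phi-1)(1-\phi\rho^2)}{1+\phi^2\rho^2}.$$
By (4.6), the last expression is at least $1+c$. Since $e_{k+3}\approx e_{k+1}$, Lemma 4.3(iv) yields $I_{k+2}\ge I_k$.

Let $K'=K+\lceil\log M/\log(1/\theta)\rceil$. For $N_{**}$ large, Step 2 covers $K',K'+1,K'+2$ and gives $N_j\ge cM$ at these indices. One of $K'+1,K'+2$ is regular, and there $I_j\ge cM^2$.

Apply the two cases repeatedly. The value of $I$ does not decrease from one regular index to the next. Since $I\asymp N^2$, the hypothesis that $N$ is large is restored each time, with the same constant. Consequently $N_k\ge cM$ for all $k\ge K'$. Lemma 4.3(iv) gives $e_k/e_{k+1}\le1+C/M^2$ for these $k$, and $e_{K'}\ge e_K/2$ by Step 2. □

**Lemma 4.5.** *Under Assumptions 4.1 and 4.2, if $H$ is sufficiently large, the switching iteration has an oscillating index $K$ with*
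$$N_K\ge N_{**},\qquad M_K\ge cH,\qquad e_K\ge c\|a_0\|^2.$$
*The constants and the threshold for $H$ may also depend on $\eta$.*

*Proof.* Normalize $\|a_0\|=1$. We may assume that $N_{**}\ge2\Lambda$.

*Step 1: a reduced iteration.* For arbitrary $\psi_j\in[\phi_-,\phi_+]$, define
$$u_{j+1}=u_j+\frac{Bv_j}{\|v_j\|_B^2},\qquad v_{j+1}=\psi_jv_j-\frac{u_{j+1}}{\|u_{j+1}\|^2}.\tag{4.7}$$
Start from $(u_0,v_0)=(a_0,-a_0)$ in case (a), and from $(\bar a_1,-a_0-\bar a_1/\|\bar a_1\|^2)$ in case (b).

This is an exact line search iteration for $B$, with gradients $u_j$ and normalized directions $v_j$. The numbers $u_j^TB^{-1}u_j\le1$ decrease, so $\|u_j\|\le\sqrt\Lambda$ and $\|v_j\|\ge1/\sqrt\Lambda$. In both cases $u_1$ is the CG gradient following $u_0$. Thus
$$u_0^Tu_1=0,\qquad\|u_1\|\ge\eta,\qquad\|u_0\|\ge\eta/\sqrt\Lambda,\qquad1\le\|v_0\|\le C.$$

We claim that $u_j^Tu_{j+1}\ge0$ and $\|u_{j+1}\|\asymp\|v_j\|\asymp1$, with constants that may depend on $j$. If this holds at $j$, then $\|v_{j+1}\|\asymp1$ and
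$$\frac{v_j^TBv_{j+1}}{\|v_j\|_B^2}=(u_{j+1}-u_j)^Tv_{j+1}=\psi_j-1+\frac{u_j^Tu_{j+1}}{\|u_{j+1}\|^2}\ge\phi_--1.\tag{4.8}$$
Using $u_{j+2}^Tv_{j+1}=u_{j+1}^Tv_j=0$, we obtain
$$\frac{u_{j+1}^Tu_{j+2}}{\|u_{j+1}\|^2}=\psi_ju_{j+2}^Tv_j=\psi_j\frac{v_j^TBv_{j+1}}{\|v_{j+1}\|_B^2}\ge c.$$
This proves the claim by induction.

Let $J_j$ be the quantity $I_j$ for the reduced iteration. Lemma 2.2 gives $J_0=0$, with one application at $\psi=1$ in case (b). It then gives
$$J_j\ge\phi_-^{\,j}(\phi_--1)\eta^2/\Lambda\qquad(j\ge1).$$
On the other hand, $J_j\le\nu_j^2+\nu_j$, where $\nu_j=\|u_{j+1}\|\|v_j\|$. We can therefore fix $j_*$, depending only on the permitted constants, such that $\nu_{j_*}\ge2N_{**}$.

*Step 2: two actual steps follow one reduced step.* Below, $o(1)$ refers to $H\to\infty$. It is uniform in the data, and only $j\le j_*$ is used. Say that $k$ *follows* $j$ if
$$a_k=u_j+o(1),\qquad b_k=v_j+o(1),\qquad h_k=O(1/H),\qquad|q_k|\asymp r.$$
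Suppose this holds. Then $z_k=O(1)$ and
$$|Y_k|=\frac{\kappa|q_k|}{\|b_k\|_B^2+\kappa q_k^2}\asymp H.$$
Hence $|h_{k+1}|\asymp H$ and $\chi_k=1-o(1)$, so $\phi_k=1$. We get $m_k=1-g_k^Tg_{k+1}/\|g_{k+1}\|^2=1+o(1)$ and $b_{k+1}=v_j+o(1)$.

It follows that $\sigma_k\sigma_{k+1}=1+o(1)$. By (4.2),
$$\Delta_k+\Delta_{k+1}=\frac{1+o(1)}{\|v_j\|_B^2},\qquad\text{so}\qquad a_{k+2}=u_{j+1}+o(1).$$
Since $g_{k+1}^Tg_{k+2}=0$, we have $h_{k+2}=O(1/H)$ and $\chi_{k+1}=o(1)$. The three-dimensional direction is therefore selected.

Take $\psi_j=\phi_{k+1}$. Formula (2.4) gives $b_{k+2}=v_{j+1}+o(1)$. By (4.2) and (4.8),
$$\frac{q_{k+2}}{q_k}=\frac{b_{k+1}^TBb_{k+2}}{b_k^TBb_{k+1}}\asymp1.$$
Thus $k+2$ follows $j+1$.

*Step 3: the start.* In case (a), $k=0$ follows $j=0$ directly.

In case (b), $|h_0|=1/r$, $b_0=O(r^2)$ and $|q_0|\asymp r$. Since $\Delta_0\le1/(\kappa q_0^2)$, we get $a_1=a_0+O(1/\kappa)$. The relation $g_0^Tg_1=0$ gives $h_1=O(r)$.

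By (2.4), $p_1=p_0-g_1/\|g_1\|^2$ for either direction. Thus the first two steps are CG steps, and $b_1=-a_0+o(1)$. Conjugacy gives $\kappa q_1=O(r)$, so $a_2=\bar a_1+o(1)$ and $h_2=O(r)$.

The Kantorovich inequality gives
$$1+\|\bar a_1\|^2=\frac{\|Ba_0\|^2}{(a_0^TBa_0)^2}\le\frac{(\Lambda+1)^2}{4\Lambda}.$$
Since $g_1^Tg_2=0$, Lemma 2.1(iv) yields
$$\chi_1\le\Big(\frac{\Lambda-1}{\Lambda+1}\Big)^2+o(1)<1-\vartheta,\qquad m_1-1\asymp1,\qquad p_2=\hat p+(m_1-1)p_0.$$
Here $\hat p=p_1-g_2/\|g_2\|^2$ is the next CG direction. Its first block is $v_0+o(1)$. It is conjugate to $p_0$, so its last coordinate is $O(r/\kappa)$. Hence $|q_2|\asymp r$, and $k=2$ follows $j=0$.

*Step 4: conclusion.* Let $k$ follow $j_*$, and put $K=k+1$. Step 2 gives
$$N_K=\nu_{j_*}+o(1)\ge N_{**},\qquad M_K\asymp H,\qquad e_K\ge\|a_{K+1}\|^2/\Lambda\ge c.$$
By (4.3), $\|z_K\|\le\|a_{K+1}\|/2$, so the angle between $a_K$ and $a_{K+1}$ is at most $30^\circ$. Since $h_Kh_{K+1}=-a_K^Ta_{K+1}$, the index $K$ is oscillating. □

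**Theorem 4.6.** *Let Assumptions 4.1 and 4.2 hold. There are positive constants $c,C,H_0$, depending only on $\Lambda,\eta,\vartheta,\phi_\pm$, such that for $H\ge H_0$ the switching iteration satisfies*
$$e_k\ge c\|a_0\|^2\qquad(0\le k\le cH^2).$$
*If (4.1) holds, then*
$$e_k\ge c\|a_0\|^2\exp(-Ck/H^2)\qquad\text{for all }k\ge0.$$

*Proof.* Apply Lemma 4.4 at the index given by Lemma 4.5. □

### 4.3. Convergence without switching

**Theorem 4.7.** *Let Assumption 4.1 hold, and let $\zeta_k=\zeta>1$ be constant. Suppose that the two-dimensional direction is always used, or that the three-dimensional direction is always used. Then, for every $x_0$ and $\varepsilon\in(0,1)$, $T(\varepsilon)$ is bounded by a number depending only on $\Lambda,\zeta,\varepsilon$.*

*Proof.* The two-dimensional iteration is CG. Multiplying the Chebyshev residual polynomial for $[1,\Lambda]$ by $1-\lambda/\kappa$ gives the classical bound [2]
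$$e_{k+1}\le4\Big(\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\Big)^{2k}e_0.$$

For the three-dimensional iteration, $\phi_k=\phi$ is constant. Normalize $e_0=1$ and suppose that $e_\ell>\varepsilon$. We will bound $\ell$. Constants in this proof depend only on $\Lambda,\phi,\varepsilon$, and $k\le\ell-2$ throughout. For $j\le\ell$, (2.1) gives
$$\|a_j\|^2\le\Lambda,\qquad\|g_j\|^2>\varepsilon,\qquad\|z_j\|^2\le\Lambda\Delta_j\le\Lambda\min\{1,\|p_j\|^{-2}\}.$$
Also $\|y_j\|\ge c$ by Lemma 2.1(ii). Put $P_k=1+\|p_k\|$.

*Step 1: it suffices to bound $P_k$.* For $k\ge1$, the distance from $g_k$ to the line spanned by $y_{k-1}$ is at most
$$\|a_k\|+|h_k|\|z_{k-1}\|/\|y_{k-1}\|\le C,$$
again by Lemma 2.1(ii). Thus $\|w_{k-1}-\phi g_k\|\le C$. Since $w_{k-1}^Tg_{k+1}=0$, we obtain $|g_k^Tg_{k+1}|\le C\|g_{k+1}\|$, which also holds for $k=0$. Hence $|m_k|\le C$, and
$$P_0\le C,\qquad P_{k+1}\le CP_k.\tag{4.9}$$

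By conjugacy, $\min\{\kappa q_k^2,\kappa q_{k+1}^2\}\le|b_k^TBb_{k+1}|\le CP_k^2$. Therefore $\Delta_k+\Delta_{k+1}\ge cP_k^{-2}$, and
$$\sum_{k\le\ell-2}P_k^{-2}\le C.\tag{4.10}$$
A uniform bound on $P_k$ will thus bound $\ell$.

*Step 2: a large $P_k$ forces oscillation.* Let $P=P_k$ exceed a sufficiently large constant $P_*$. By (4.9), $k\ge2$, and $z_j=O(1/P)$ for $j=k-2,k-1,k$. Moreover,
$$h_{k+1}^2/\kappa\le C\|y_k\|^2/\kappa\le C\Delta_k=O(P^{-2}).$$
Since $e_{k+1}>\varepsilon$, it follows that $\|a_{k+1}\|\asymp1$.

For $j=k-2,k-1$, we have $t_j/\|y_j\|^2=O(1)$, so the first block of $w_j$ is $a_{k+1}+O(1/P)$. Its last coordinate is
$$h_{j+1}+(\phi-1)\frac{h_{j+1}Y_j^2+(a_{j+1}^Tz_j)Y_j}{\|y_j\|^2}.$$
Consequently $w_j^Tg_{j+2}=0$ reads
$$\phi h_{j+1}h_{j+2}\big(1+O(P^{-2})\big)+O\Big(\frac{|h_{j+2}|}{P\|y_j\|}\Big)=-\|a_{k+1}\|^2+O(1/P).$$
For $j=k-2$, this implies $c\le|h_k|(|h_{k-1}|+1)\le C|h_k|\|y_{k-1}\|$. For $j=k-1$, the second term on the left is therefore $O(|h_kh_{k+1}|/P)$. Hence
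$$\phi h_kh_{k+1}=-\|a_{k+1}\|^2\big(1+O(1/P)\big).\tag{4.11}$$
So $k$ is oscillating and $|Y_k|\ge c$. By (4.3), $q_k=O(1)$. Thus $N_k\asymp P$, and Lemma 4.3 applies.

*Step 3: a second nearly conserved quantity.* Still assuming $P>P_*$, put
$$a=a_{k+1},\qquad\tau=\frac{a^Tz_k}{\|a\|^2}=O(1/P),\qquad\xi_k=\sqrt\phi\,\rho_{k+1},\qquad\omega=\frac{\xi_k^2}{1+\xi_k^2}.$$
Then $\|a_{k+1}\|/\|a_k\|=1+\tau+O(P^{-2})$. By (4.11),
$$\frac{\|a\|^2}{h_{k+1}Y_k}=\phi(1-\omega)+O(1/P),\qquad\frac{h_{k+1}}{Y_k}=\omega+O(1/P).$$
It follows that
$$\frac{t_k}{\|y_k\|^2}=\frac{h_{k+1}}{Y_k}\big(1+\phi(1-\omega)\tau+O(P^{-2})\big).$$

The norm of the first block of $w_k$ and its last coordinate are therefore, respectively,
$$\|a\|\big(1+(\phi-1)\omega\tau+O(P^{-2})\big),\qquad\phi h_{k+1}\big(1+(\phi-1)(1-\omega)\tau+O(P^{-2})\big).$$
The first block makes an angle $O(1/P)$ with $a_{k+2}$, by Lemma 4.3(ii). Thus $w_k^Tg_{k+2}=0$ gives
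$$\xi_k\xi_{k+1}=1+(\phi-1)(2\omega-1)\tau+O(P^{-2}).$$
Since $2\omega-1=(\xi_k-\xi_k^{-1})/(\xi_k+\xi_k^{-1})$, this implies
$$\xi_{k+1}-\xi_{k+1}^{-1}=-(\xi_k-\xi_k^{-1})\big(1-(\phi-1)\tau\big)+O\big((\xi_k+\xi_k^{-1})P^{-2}\big).$$

Define $V_k=1+\|a_k\|^{\phi-1}|\xi_k-\xi_k^{-1}|$. The terms of first order in $\tau$ cancel, so $V_{k+1}=V_k(1+O(P^{-2}))$. Also $V_k\asymp S_k$. With Lemma 4.3(iii), we obtain
$$\frac{M_k}{V_k}\asymp P_k,\qquad\frac{M_{k+1}}{V_{k+1}}=\frac{M_k}{V_k}\big(1+O(P_k^{-2})\big).\tag{4.12}$$

Consider a maximal run of consecutive indices with $P_k>P_*$. At its first index, $P_k\le CP_*$ by (4.9). By (4.10) and (4.12), $P_k$ grows by at most a constant factor during the run. Hence $P_k\le C$ for all $k\le\ell-2$, and (4.10) gives $\ell\le C$. □

## 5. Examples

The starting points in Theorem 4.6 need not be specially chosen.

**Theorem 5.1.** *Fix $\vartheta,\phi_\pm$, and $\Lambda>1$ with $\big(\frac{\Lambda-1}{\Lambda+1}\big)^2<1-\vartheta$. There are positive constants $c,\varepsilon_0,\kappa_0$ with the following property.*

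*Let $4\mid n$ and $\kappa\ge\kappa_0$. Let $A$ have the eigenvalues $1,(1+\Lambda)/2,\Lambda,\kappa$, each with multiplicity $n/4$. Draw $x_0$ uniformly from a sublevel set $\{f\le f^*+E\}$, $E>0$. With probability at least $1-96/n$, the switching iteration satisfies*
$$T(\varepsilon)\ge c\kappa\qquad(0<\varepsilon\le\varepsilon_0).$$
*If (4.1) holds, then on the same event*
$$c\kappa\log(1/\varepsilon)\le T(\varepsilon)\le\lceil\phi_+\kappa\log(1/\varepsilon)\rceil\qquad(0<\varepsilon\le\varepsilon_0).$$

*Proof.* The vector $A^{1/2}x_0$ is uniform in a ball. The fraction of $e_0$ in each eigenspace therefore has the distribution $\mathrm{Beta}(n/8,3n/8)$, with mean $1/4$ and variance less than $3/(8n)$. By Chebyshev's inequality, all four fractions are at least $1/8$ with probability at least $1-96/n$.

On this event, normalize $e_0=1$. Then $\|a_0\|\asymp1$ and $|h_0|\asymp\sqrt\kappa$, so $H\asymp\sqrt\kappa$.

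We have $\bar a_2=Q(B)a_0$ for a polynomial $Q$ of degree at most two with $Q(0)=1$. Lagrange interpolation shows that $|Q|\ge c$ at one of the three cluster eigenvalues. Thus $\|\bar a_2\|\ge\eta\|a_0\|$, with $\eta$ depending only on $\Lambda$.

Assumption 4.2(b) holds, so Theorem 4.6 gives both lower bounds. The upper bound follows from Lemma 2.1(iii). □

For the values (2.3), one may take the spectrum $\{1,\frac54,\frac32,\kappa\}$. Proposition 3.1 transfers the result to the full algorithm.

**Corollary 5.2.** *Take these eigenvalues in Theorem 5.1, multiplied by any positive constant. Run TSCG_Conic with $\vartheta_3=0.9$, safeguards satisfying (3.1), and exact stepsizes. For $\kappa\ge\kappa_0$ and $\varepsilon\le\varepsilon_0$, with probability at least $1-96/n$ it needs at least*
$$\min\{4n,\ c\kappa\log(1/\varepsilon)\}$$
*iterations to reach $e_k\le\varepsilon e_0$. With the three-dimensional branch removed, it needs at most four.*

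For a worst-case example, three eigenvalues suffice.

**Example 5.3.** Let $A=\operatorname{diag}(1,2,\kappa)$ and $g_0=(1,1,\kappa^{-1/2})^T$. Then $\bar a_1=(1/3,-1/3)^T$, so Assumption 4.2(a) holds with $\eta=1/3$ and $H\asymp\sqrt\kappa$. Since $e_0\asymp\|a_0\|^2$, the bounds of Theorem 5.1 hold for the switching iteration from this point. No example with two distinct eigenvalues exists, because the first two steps are always CG steps.

We have not computed the constants $c,\varepsilon_0,\kappa_0$. The default safeguards of [14] satisfy (3.1) for spectra in $[5\times10^{-7},1]$, and $\vartheta_1$ must be lowered to admit arbitrarily large $\kappa$. Corollary 5.2 therefore describes growth in $\kappa$ and does not certify a particular iteration count at the default $\vartheta_1$. It also says nothing about the iterations after the first restart.

## 6. Conclusion

(i) With exact line search, no restart and the values (2.3), the worst-case complexity of the switching iteration on convex quadratics is $\Theta(\kappa\log(1/\varepsilon))$ for large $\kappa$ and small $\varepsilon$. This order is attained with three distinct eigenvalues. With four, it is attained from most starting points in large dimension.

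(ii) Since $n$ is arbitrary in Corollary 5.2, the convergence theorem of [14] cannot be strengthened to a dimension-independent bound $O(\kappa^\gamma\log(1/\varepsilon))$ with $\gamma<1$. This holds even for quadratics with exact stepsizes and safeguards that admit the spectrum.

(iii) On these examples, at fixed accuracy and constant scaling parameter, the growth in $\kappa$ is caused by switching. Each direction alone has an iteration bound independent of the outlier, while every threshold $\vartheta\in(0,1)$ admits examples that need $\Omega(\kappa)$ iterations.
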